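# Prototypical Reasoning in $\mathcal{ELO}_\bot$ Is Polynomial with Safe Nominals and $\Theta_2^p$-Complete with One Unsafe Axiom

Claude

*Autonomous unpublished manuscript*

## Abstract

Prototypical entailment, introduced by Casini, Straccia and Meyer, extends Rational Closure to description logics with nominals. It attributes to a concept or individual the properties it has in those ranked models that place it as low as possible. Its authors studied it for nominal safe $\mathcal{ELO}_\bot$. Classical subsumption is polynomial with or without nominal safety, and we ask whether the same holds for prototypical entailment.

It does not, unless P = NP. With a single unsafe axiom, prototypical entailment is $\Theta_2^p$-complete, every consistent strengthening of it is $\Theta_2^p$-hard, and deciding whether an individual can have height at most 1 is NP-complete. For nominal safe ontologies and safe queries, we give a polynomial time procedure that uses a classical $\mathcal{EL}_\bot$ reasoner as a black box. A new procedure is needed, because we show that the published one, which treats nominals as concept names, is neither sound nor complete for queries about individuals.

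## 1 Introduction

Rational Closure (RC) [15] is among the best understood ways of adding statements with exceptions to Description Logics (DLs). Its semantics arranges objects in layers, with the most typical at the bottom, and puts every concept as low as the ontology permits. For $\mathcal{EL}_\bot$, its consequences can be decided in polynomial time [7].

Named individuals complicate this picture, because making an individual typical affects the objects related to it.

**Example 1.** Birds normally fly. Tweety is a bird and is kept in an open pen. Nothing kept in an open pen flies. ∎

Tweety has to be an atypical bird, and the reason lies in what we know about the pen. It can also happen that either of two individuals can be typical, but not both. Casini, Straccia and Meyer [7] therefore proposed *prototypical* reasoning: a question about an individual is answered in the models where that individual is lowest. They considered *nominal safe* ontologies, in which nominals occur only in assertions and in concepts $\exists r.\{a\}$. Their procedure replaces each nominal by a concept name.

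Nominal safety comes from classical reasoning, where it simplifies implementations but is not needed for tractability [13, 14]. Nor is it needed for the tractability of ranked entailment, or of RC as defined by iterated exceptionality [11]. We ask whether it is needed for prototypical reasoning. Our results are the following.

1. **Replacing nominals by concept names fails, even for nominal safe ontologies.** In Example 1 it concludes that Tweety presumably flies. Propositions 20 and 32 of [7] are false as stated.
2. **Prototypical entailment is nevertheless polynomial for nominal safe ontologies and safe queries.** Our procedure uses only classical $\mathcal{EL}_\bot$ subsumption tests. It also helps to show that the alternative considered in [7], *presumptive* reasoning, is coNP-complete in this setting when formalised by minimising the heights of individuals.
3. **One axiom $O\sqsubseteq\{o\}$ makes prototypical entailment $\Theta_2^p$-complete.** This is the complexity of RC in full propositional logic [8]. Hardness extends to every strengthening that does not attribute disjoint concepts to an individual of a rank satisfiable ontology. The least height of an individual is NP-hard to approximate within any constant factor. The same bounds hold for nominal safe ontologies with range restrictions.

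We follow the formulation of prototypical reasoning in Section 5 of [7]. The appendix of that paper also requires models to be canonical, a requirement that nominals can make unsatisfiable. Section 2 compares the two formulations.

Section 3 gives the counterexamples, Section 4 the procedure, and Section 5 the results for unrestricted nominals. Sections 6 and 7 discuss related work and conclude. Proofs not given in the text are in the appendix. Statement numbers of [7] refer to its arXiv version.

## 2 Preliminaries

### 2.1 The DLs $\mathcal{ELO}_\bot$ and nominal safe $\mathcal{ELO}_\bot$

**Syntax and semantics.** Concepts are given by

$$C ::= A \mid \top \mid \bot \mid C\sqcap C \mid \exists r.C \mid \{a\},$$

with the usual semantics. In particular, a *nominal* $\{a\}$ denotes a singleton. A TBox is a finite set of inclusions (GCIs) $C\sqsubseteq D$. Subsumption is decidable in polynomial time [2, 13]. The fragment without nominals is $\mathcal{EL}_\bot$. We use negation only to state definitions.

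**Safety.** A concept is *safe* if nominals occur in it only in subconcepts $\exists r.\{a\}$. An inclusion is safe if its right side is safe and its left side is either safe or a nominal. A set of safe inclusions is *nominal safe*. We write $N(X)$ for $X$ with each $\{a\}$ replaced by a fresh concept name $N_a$.

**Proposition 1** ([14], Lemma 5, Corollary 2 and Theorem 4). *Let $\mathcal T$ be a TBox and $\alpha$ a GCI.*

1. *If $N(\mathcal T)\models N(\alpha)$, then $\mathcal T\models\alpha$.*
2. *Let $\mathcal T$ be nominal safe. Then $\mathcal T$ is satisfiable iff $\top$ and every $N_a$ are satisfiable w.r.t. $N(\mathcal T)$. If $\mathcal T$ is satisfiable and $\alpha$ is safe, then $\mathcal T\models\alpha$ iff $N(\mathcal T)\models N(\alpha)$.*

### 2.2 Rational Closure and prototypical entailment

An ontology $\mathcal K=\langle\mathcal T,\mathcal D\rangle$ adds to a TBox a finite set $\mathcal D$ of *defeasible inclusions* $E\rightsquigarrow F$, read "typical $E$s are $F$s". We call $E$ an *antecedent*, and write $n=|\mathcal D|$ throughout. Safety is defined for defeasible inclusions as for GCIs.

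**Example 2.** Example 1 is the nominal safe ontology with the defeasible inclusion $\mathsf{Bird}\rightsquigarrow\mathsf{Flier}$ and the GCIs

$$\{t\}\sqsubseteq\mathsf{Bird},\qquad \{p\}\sqsubseteq\mathsf{OpenPen}\sqcap\exists\mathsf{holds}.\{t\},\qquad \mathsf{OpenPen}\sqcap\exists\mathsf{holds}.\mathsf{Flier}\sqsubseteq\bot .$$

∎

**Definition 1 (Ranked model).** A *ranked interpretation* $R$ is a classical interpretation together with a height function $h_R:\Delta^R\to\mathbb N$. The height $h_R(C)$ of a concept is the least height of an object in $C^R$, or $\infty$ if there is none. $R$ satisfies $E\rightsquigarrow F$ if for every $x\in E^R\setminus F^R$ there is a $y\in E^R$ with $h_R(y)<h_R(x)$. A *model* of $\mathcal K$ satisfies $\mathcal T$ and $\mathcal D$. If it has a model, $\mathcal K$ is *rank satisfiable*.

A model is *minimal* if its heights cannot be lowered pointwise, keeping the classical interpretation fixed, to give another model. The following is a variant of the small rank theorem of [10].

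**Lemma 2.** *The heights of any model can be lowered pointwise to give a minimal model. The heights used in a minimal model form an initial segment of $\{0,\dots,n\}$.*

A concept is *exceptional* if it has positive height in every model. Let $\mathcal D^0=\mathcal D$, and let $\mathcal D^{i+1}$ consist of the members of $\mathcal D^i$ whose antecedents are exceptional w.r.t. $\langle\mathcal T,\mathcal D^i\rangle$. The *rank* $r_{\mathcal K}(C)$ is the least $i$ such that $C$ is not exceptional w.r.t. $\langle\mathcal T,\mathcal D^i\rangle$, or $\infty$ if there is no such $i$. The RC of $\mathcal K$ contains $C\rightsquigarrow D$ iff $r_{\mathcal K}(C)=\infty$ or $r_{\mathcal K}(C)<r_{\mathcal K}(C\sqcap\neg D)$.

**Definition 2 (Prototypical entailment).** The *least height* $\ell_{\mathcal K}(C)$ is the minimum of $h_R(C)$ over all models $R$ of $\mathcal K$, or $\infty$ if there are no models. We write $\mathcal K\models_p C\rightsquigarrow D$ if every model $R$ with $h_R(C)=\ell_{\mathcal K}(C)$ satisfies $C\rightsquigarrow D$.

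Equivalently,

$$\mathcal K\models_p C\rightsquigarrow D\quad\text{iff}\quad \ell_{\mathcal K}(C)=\infty\ \text{ or }\ \ell_{\mathcal K}(C)<\ell_{\mathcal K}(C\sqcap\neg D). \tag{1}$$

By Lemma 2, restricting to minimal models, as [7] does, changes neither $\ell_{\mathcal K}$ nor $\models_p$.

By (1), $\models_p$ is the relation induced by merging all models while keeping their heights. It is therefore a rational consequence relation, and without nominals it coincides with RC ([5]; see [7, Appendix A]).

Definition 12 of [7] further requires models to be *canonical*, that is, to realise every consistent combination of the relevant concepts. With nominals there are often no such models [10]. This already happens in Example 11 of [7], where $\{a\}\sqcap C$ and $\{a\}\sqcap D$ are both consistent, but $C$ and $D$ are disjoint. The restricted definition then entails everything. When canonical models in the sense of [9] do exist, the restriction makes no difference.

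**Proposition 3.** *Suppose $\mathcal K$ has a model that is canonical for the subconcepts of $\mathcal K$, $C$ and $D$ and their negations. Then every minimal such model gives $C$ height $\ell_{\mathcal K}(C)$, and satisfies $C\rightsquigarrow D$ iff $\mathcal K\models_p C\rightsquigarrow D$.*

The ontologies of Section 5 do not in general have canonical models, so our lower bounds concern Definition 2.

## 3 Nominals Cannot Be Treated as Concept Names

The procedure of [7] accepts a query $\alpha$ iff $N(\alpha)$ is in the RC of $N(\mathcal K)$.

**Proposition 4.** *This procedure is neither sound nor complete for $\models_p$, even for safe queries and rank satisfiable, nominal safe ontologies with one individual and one defeasible inclusion.*

*Proof.* Let $\mathcal K_1$ consist of $\{a\}\sqsubseteq\exists r.\{a\}$ and $\top\rightsquigarrow A$. Let $\mathcal K_2$ add the GCI $\exists r.\{a\}\sqcap\exists r.A\sqsubseteq\bot$.

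Take two objects $x,y\in N_a$ of heights 0 and 1, with $A=\{x\}$ and $r=\{(x,y),(y,y)\}$. This is a model of both $N(\mathcal K_1)$ and $N(\mathcal K_2)$. So in both, $N_a$ and $N_a\sqcap\neg\exists r.A$ have rank 0, while $N_a\sqcap\neg A$ is exceptional. For both ontologies, the procedure therefore accepts $\{a\}\rightsquigarrow A$ and rejects $\{a\}\rightsquigarrow\exists r.A$.

In $\mathcal K_1$, the individual $a$ can have height 0. It then belongs to $A$, and hence to $\exists r.A$. Thus $\mathcal K_1\models_p\{a\}\rightsquigarrow\exists r.A$.

In $\mathcal K_2$, the TBox entails $\{a\}\sqcap A\sqsubseteq\bot$. There is a model with $a$ at height 1 and an isolated instance of $A$ at height 0. Thus $\mathcal K_2\not\models_p\{a\}\rightsquigarrow A$. ∎

Example 2 fails in the same way: $N_t$ can have two instances, one that flies and one that is in the pen.

**Remark 1.** The nominal $\{a\}$ is exceptional in $\mathcal K_2$, but $N_a$ is not exceptional in $N(\mathcal K_2)$. This contradicts Proposition 20 of [7].

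The ontology $\mathcal K_2$ also has a canonical model. Besides $a$, with its $r$-loop, take six objects. Each is either in $A$ or not, and has as its only $r$-successor either $a$, an instance of $A$, or nothing. Put the instances of $A$ at height 0 and the rest at height 1, and duplicate unnamed objects to make the domain infinite. Hence Proposition 32 of [7] fails under its literal definitions too.

The gap is in Lemma 34 of that paper. The object representing $a$ receives the typical properties of $a$, but also serves as the successor for every occurrence of $\exists r.\{a\}$.

An exact exceptionality test does not repair the procedure, because the rank of an individual may be attained in no model.

**Example 3.** Let $\mathcal D=\{\top\rightsquigarrow V,\ B\rightsquigarrow X,\ E\rightsquigarrow Y\}$, and let $\mathcal T$ consist of

$$\{a\}\sqsubseteq B\sqcap E,\quad E\sqsubseteq\exists r.\{a\},\quad B\sqcap V\sqsubseteq\bot,\quad B\sqcap Y\sqsubseteq\bot,\quad V\sqcap\exists r.X\sqsubseteq\bot .$$

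One model has an instance of $E\sqcap V\sqcap Y$ at height 0, an instance of $B\sqcap X$ at height 1, and $a\notin X$ at height 2. As $B$ is exceptional, $\mathcal D^1=\{B\rightsquigarrow X\}$. A single object with an $r$-loop in $B\sqcap E\sqcap X$ then shows that $r_{\mathcal K}(\{a\})=1$. The RC contains $\{a\}\rightsquigarrow X$.

Now suppose $a$ has height at most 1. Then it is a typical $B$, so it is in $X$. Every $E$ is then in $\exists r.X$, hence outside $V$, so $E$ has height at least 1. This makes $a$ a typical $E$ and puts it in $Y$, a contradiction. Thus $\ell_{\mathcal K}(\{a\})=2$, and $\mathcal K\not\models_p\{a\}\rightsquigarrow X$. ∎

## 4 Prototypical Entailment for Nominal Safe $\mathcal{ELO}_\bot$

In Example 3, lowering an individual raises a concept, which in turn imposes new conditions on the individual. Our procedure follows these effects to a fixed point.

### 4.1 A Subsumption Decision Procedure

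**Encoding heights.** We adapt the marker concepts of [7], but place all of them in one TBox. Let $\delta_0,\dots,\delta_n$ be fresh concept names, where $\delta_j$ stands for "height at most $j$". Let $w$ be a fresh role.

A *budget* $\beta$ is a partial map from individuals to $\{0,\dots,n\}$. A model *respects* $\beta$ if $h_R(a)\le\beta(a)$ wherever $\beta$ is defined. For a map $\kappa$ from antecedents to $\{0,\dots,n,\infty\}$, define

$$\begin{aligned}
\mathcal T[\kappa,\beta]={}&\mathcal T\ \cup\ \{E\sqcap\delta_j\sqsubseteq F \mid E\rightsquigarrow F\in\mathcal D,\ j\le\min(\kappa(E),n)\}\\
&\cup\ \{E\sqsubseteq\bot\mid\kappa(E)=\infty\}\ \cup\ \{\{a\}\sqsubseteq\delta_{\beta(a)}\mid a\in\operatorname{dom}\beta\},\\
\mathcal W[\kappa]={}&\{\top\sqsubseteq\exists w.(E\sqcap\delta_{\kappa(E)})\mid\kappa(E)<\infty\}.
\end{aligned}$$

The first set says that $\kappa$ bounds the heights of antecedents from below. The second supplies witnesses. The next lemma does not assume safety.

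**Lemma 5.**

1. *Let $R$ be a model of $\mathcal K$ respecting $\beta$. Interpret $\delta_j$ as $\{x\mid h_R(x)\le j\}$ and $w$ as the total relation. If $\kappa(E)\le h_R(E)$ for all antecedents $E$, the result satisfies $\mathcal T[\kappa,\beta]$. If equality holds for all $E$, it also satisfies $\mathcal W[\kappa]$.*
2. *Every classical model of $\mathcal T[\kappa,\beta]\cup\mathcal W[\kappa]$ can be given heights that make it a model of $\mathcal K$ respecting $\beta$, in which all instances of $\delta_j$ have height at most $j$.*

**The ranking procedure.** For nominal safe ontologies, $\kappa$ can be found greedily.

> **Procedure** $\mathtt{Lift}(\mathcal K,\beta)$
> 1. Set $\kappa(E):=0$ for every antecedent $E$.
> 2. While some $E$ has $\kappa(E)<\infty$ and $N(\mathcal T[\kappa,\beta])\models N(E)\sqcap\delta_{\kappa(E)}\sqsubseteq\bot$, increase $\kappa(E)$ by one, reading $n+1$ as $\infty$.
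> 3. Return $\mathcal T[\kappa,\beta]$.

**Proposition 6.** *Let $\mathcal K$ be nominal safe, with safe antecedents only. Let $\mathcal S=\mathtt{Lift}(\mathcal K,\beta)$, let $C$ and $D$ be safe, and let $k\le n$.*

1. *$\mathcal S\not\models\{a\}\sqsubseteq D$ iff some model of $\mathcal K$ respecting $\beta$ has $a$ outside $D$.*
2. *$\mathcal S\not\models C\sqcap\delta_k\sqsubseteq D$ iff some model of $\mathcal K$ respecting $\beta$ has an instance of $C\sqcap\neg D$ of height at most $k$.*

**The decision procedure.** The procedure of [7] tests whether an individual is compatible with a marker. Ours asserts the marker of the individual, so that its consequences reach every object that refers to that individual.

> **Procedure** $\mathtt{Prototypical}(\mathcal K,C\rightsquigarrow D)$
> 1. Replace each $\{b\}\rightsquigarrow F$ in $\mathcal D$ by $\{b\}\sqsubseteq F$ in $\mathcal T$, and let $n:=|\mathcal D|$.
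> 2. For $k=0,\dots,n$:
>    - (a) If $C=\{a\}$, set $\mathcal S:=\mathtt{Lift}(\mathcal K,\{a\mapsto k\})$ and $Z:=\{a\}$. Otherwise, set $\mathcal S:=\mathtt{Lift}(\mathcal K,\emptyset)$ and $Z:=C\sqcap\delta_k$.
>    - (b) If $\mathcal S\not\models Z\sqsubseteq\bot$, return whether $\mathcal S\models Z\sqsubseteq D$.
> 3. Return true.

The TBox $\mathcal S$ is nominal safe, so Proposition 1 reduces the tests in step 2(b) to $\mathcal{EL}_\bot$.

**Example 4** (Example 3 continued). With the budget $a\mapsto1$, $\mathtt{Lift}$ first raises $\kappa(B)$ to 1. This gives $N_a\sqsubseteq X$, which raises $\kappa(E)$ to 1. That gives $N_a\sqsubseteq Y$, so the returned TBox is unsatisfiable. With the budget $a\mapsto2$, only $\kappa(B)$ is raised, and the returned TBox is satisfiable. ∎

### 4.2 Computational Complexity

**Proposition 7.** *For nominal safe ontologies and safe queries, $\mathtt{Prototypical}$ decides $\models_p$ in polynomial time. It makes $O(n^4+nm)$ classical $\mathcal{EL}_\bot$ subsumption tests, where $n,m\ge1$ bound the numbers of defeasible inclusions and of individuals.*

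The procedure of [7] remains correct in the following case.

**Corollary 8.** *Let $\mathcal K$ be rank satisfiable and nominal safe, with safe antecedents only, and let $C$ and $D$ be safe. Then $\mathcal K\models_p C\rightsquigarrow D$ iff $N(C)\rightsquigarrow N(D)$ is in the RC of $N(\mathcal K)$.*

Presumptive reasoning makes all individuals typical together, and [7] notes that no polynomial algorithm was known for it. We formalise it by the preference on individuals of [9]. The *profile* of a model is the vector of heights of the individuals of $\mathcal K$. An individual *presumably* belongs to $D$ if it does so in every model whose profile is pointwise minimal.

**Proposition 9.** *For nominal safe $\mathcal K$ and safe $D$, deciding whether an individual presumably belongs to $D$ is coNP-complete.*

## 5 Prototypical Entailment with Unrestricted Nominals

$\mathtt{Lift}$ works because witnesses for safe antecedents can be added to a model without affecting each other. An unsafe axiom lets each witness change the properties of a shared individual. We use this individual to record which concepts have equal heights.

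### 5.1 Tie Systems

**Definition 3 (Tie system).** A *tie system* $\Sigma$ consists of:

- a finite directed graph with a vertex $\tau$ that is reachable from every vertex;
- a finite set of *flags*, which includes the edges;
- a finite set of *rules* $f_1\wedge\dots\wedge f_j\to f$, where $j\ge1$, the $f_i$ are flags, and $f$ is a flag or $\bot$.

A *labelling* $g$ maps vertices to $\mathbb N$ so that $g(u)\le g(v)$ for every edge $(u,v)$. The edge is *tied* if $g(u)=g(v)$. The labelling *raises* the tied edges and everything derivable from them by the rules. It is *admissible* if it does not raise $\bot$.

The ontology $\mathcal K_\Sigma$ has the following axioms, where $F_\bot$ stands for $\bot$:

$$\begin{array}{ll}
O\sqsubseteq\{o\},\quad \top\sqsubseteq\exists r.O,\quad \{a\}\sqsubseteq P_\tau; &\\
P_v\sqsubseteq P_u,\quad P_v\sqcap Q_u\sqsubseteq\exists r.(O\sqcap F_e) & \text{for each edge } e=(u,v);\\
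F_{f_1}\sqcap\dots\sqcap F_{f_j}\sqsubseteq F_f & \text{for each rule};\\
P_v\rightsquigarrow Q_v & \text{for each vertex } v.
\end{array}$$

Only the first axiom is unsafe.

**Lemma 10.**

1. *If $R$ is a model of $\mathcal K_\Sigma$, then $g(v)=h_R(P_v)$ is an admissible labelling with $g(\tau)\le h_R(a)$. If $g$ raises $f$, then every object belongs to $\exists r.F_f$.*
2. *For every admissible labelling $g$, there is a model of $\mathcal K_\Sigma$ in which $a$ has height $g(\tau)$ and $F_f$ is empty whenever $g$ does not raise $f$.*

A vertex lying between two vertices whose labels differ by at most one must tie with one of them. This gives a binary choice, although all the axioms are Horn.

Let $\varphi$ be a CNF over $x_1,\dots,x_p$, with at least one clause and no empty clause. We define tie systems $B_d(\varphi)$, called *blocks*. Each has a source, a sink $\tau$, and a distinguished flag called its *alarm*.

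- $B_0(\varphi)$ is a single edge, which is also its alarm.
- $B_{d+1}(\varphi)$ has a source, a sink and vertices $m_1,\dots,m_p$. For each $i$, it contains a copy of $B_d(\varphi)$ from the source to $m_i$, with alarm $[\neg x_i]$. It also contains a copy from $m_i$ to the sink, with alarm $[x_i]$. The copies share only endpoints. The alarm is a new flag $f$, and each clause $l_1\vee\dots\vee l_j$ contributes the rule $[\bar l_1]\wedge\dots\wedge[\bar l_j]\to f$, where $\bar l$ is the complement of $l$.

The *cost* $c_d(\varphi)$ is 1 if $\varphi$ is satisfiable, and $2^d$ otherwise.

**Lemma 11.** *Let $t\le t'$ be natural numbers. Some labelling of $B_d(\varphi)$ gives the source $t$ and the sink $t'$ without raising the alarm iff $t'-t\ge c_d(\varphi)$.*

### 5.2 Computational Complexity

Whether the least height of a concept is 0 is the question of exceptionality, which is polynomial [11]. The problem becomes hard at the next layer.

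**Proposition 12.** *In $\mathcal{ELO}_\bot$, deciding $\ell_{\mathcal K}(C)\le k$ is in NP. For every fixed $d\ge1$, it is NP-hard to distinguish $\ell_{\mathcal K}(\{a\})=1$ from $\ell_{\mathcal K}(\{a\})=2^d$, even if $\mathcal K$ has only one unsafe axiom.*

The class $\Theta_2^p$ consists of the problems decidable in polynomial time with one round of parallel NP queries [17].

Call an entailment relation a *consistent strengthening* of $\models_p$ if it contains $\models_p$ and satisfies the following condition. From a rank satisfiable ontology containing $G\sqcap G'\sqsubseteq\bot$, it never derives both $\{a\}\rightsquigarrow G$ and $\{a\}\rightsquigarrow G'$. For example, any policy that selects a nonempty subset of the models of least height gives a consistent strengthening.

**Proposition 13.** *Prototypical entailment in $\mathcal{ELO}_\bot$ is $\Theta_2^p$-complete, and every consistent strengthening of it is $\Theta_2^p$-hard. Hardness holds for safe queries and rank satisfiable ontologies with one unsafe axiom, one role, two individuals, and only concept names in defeasible inclusions.*

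OWL 2 EL also has *range restrictions* $\operatorname{ran}(r)\sqsubseteq A$, which say that every $r$-successor belongs to $A$. They can take the place of the unsafe axiom.

**Corollary 14.** *The complexity bounds of Propositions 12 and 13 also hold for nominal safe ontologies with range restrictions, with no bound on the number of roles.*

## 6 Related Work

The closest work is [7]. It is the source of prototypical entailment, of the marker concepts, and of the aim of using a classical reasoner as a black box. Our counterexamples do not affect its results for $\mathcal{EL}_\bot$.

Giordano et al. [9] close an $\mathcal{ALC}$ ABox by assigning ranks to individuals and asserting the corresponding material implications. Our budgets follow that idea. In their setting, the ranks of concepts are computed once and do not depend on the assignment. Example 3 shows that this is no longer so once nominals may occur in the TBox.

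Giordano and Theseider Dupré [10, 11] study an extension of $\mathcal{ELO}_\bot$ with a typicality operator. They show that ranked entailment is polynomial, as is RC for ontologies in which the operator occurs only on left sides. They also prove $\Pi_2^p$-hardness for two minimal model semantics, and guess ranks for their upper bound, as we do.

The reduction in [11] also reads truth values off comparisons of heights, but it uses the typicality operator on right sides and in assertions. Our reductions concern a different semantics and use only ordinary defeasible inclusions. Together with [11], Proposition 13 shows that two definitions of RC which agree without nominals have different complexity with them, unless P = NP. These are the definitions by iterated exceptionality and by merging all models.

Bonatti [4] shows that the correspondence between RC and ranked models can fail in logics whose models are not closed under disjoint union. He proposes stable RC, which need not exist or be unique. Prototypical entailment always exists and is unique, but need not be induced by a single model of the ontology.

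Tractable defeasible reasoning about individuals has recently been obtained for DL-Lite [6] and, in data complexity, for a restricted form of defeasible $\mathcal{ALCI}$ [12]. In propositional logic, RC is $\Theta_2^p$-complete in general and polynomial in the Horn case [8]. Our recursive blocks resemble the self-composition used to amplify gaps for monotone satisfying assignments [1].

## 7 Conclusions

**Contribution.** For safe queries over nominal safe $\mathcal{ELO}_\bot$, prototypical entailment reduces to polynomially many $\mathcal{EL}_\bot$ subsumption tests. The reduction has to feed the typical properties of an individual back into the ranking. With one unsafe axiom, or with range restrictions, the problem becomes $\Theta_2^p$-complete, and no consistent strengthening is easier.

**Future Work.** We have not determined whether least heights are NP-hard to approximate within a polynomial factor. It would also be interesting to know whether tie systems give lower bounds for stable RC.

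# Appendix

## A Minimal and Canonical Models

**Proof of Lemma 2.** Fix the classical part of a model. Let $H$ be the set of height functions that make it a model, and let $h$ be the pointwise minimum of $H$.

Suppose $E\rightsquigarrow F\in\mathcal D$ and $x\in E\setminus F$. Choose $g\in H$ with $g(x)=h(x)$. Some $y\in E$ has $h(y)\le g(y)<g(x)=h(x)$. So $h\in H$, and it gives the only minimal model with this classical part.

Let $h'(x)$ be the number of distinct values $h(E)$, for antecedents $E$, that are smaller than $h(x)$. Then $h'\le h$ and $h'\le n$. If $E\rightsquigarrow F\in\mathcal D$ and $x\in E\setminus F$, take $y\in E$ with $h(y)=h(E)<h(x)$. The value $h(E)$ is counted for $x$ but not for $y$, so $h'(y)<h'(x)$. Thus $h'\in H$, which forces $h'=h$.

Closing a gap in the range of $h$ would give a smaller member of $H$, so there are no gaps. ∎

**Proof of Proposition 3.** We adapt the argument of [7, Proposition 25]. The *type* of an object is the set of those concepts listed in the statement that it satisfies. Let $R$ be a minimal canonical model, so that it realises every type realised in any model. For $x\in\Delta^R$, let $h'(x)$ be the least height of an object of the same type in any model. Then $h'\le h_R$.

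Suppose $E\rightsquigarrow F\in\mathcal D$ and $x\in E^R\setminus F^R$. Choose a model $M$ and an object $y$ of the type of $x$ with $h_M(y)=h'(x)$. Some $z\in E^M$ is lower than $y$. An object $x'$ of $R$ with the type of $z$ lies in $E^R$ and has $h'(x')<h'(x)$.

Hence $h'$ gives a model, and $h'=h_R$ by minimality. So $h_R$ agrees with $\ell_{\mathcal K}$ on $C$ and on $C\sqcap\neg D$, and the claim follows from (1). ∎

## B Proofs for Section 4

**Proof of Lemma 5.** (1) If $x\in E\sqcap\delta_j$ and $j\le\kappa(E)\le h_R(E)$, then $x$ is a lowest instance of $E$. It therefore lies in $F$ for every $E\rightsquigarrow F\in\mathcal D$. If $\kappa(E)=\infty$, then $E$ is empty. The budget axioms hold because $R$ respects $\beta$. If $\kappa(E)=h_R(E)<\infty$, a lowest instance of $E$ is the witness required by $\mathcal W[\kappa]$.

(2) Let $h(x)$ be the least $j$ with $x\in\delta_j$, or $n+1$ if there is none. This respects $\beta$. Suppose $E\rightsquigarrow F\in\mathcal D$ and $x\in E\setminus F$. Then $\kappa(E)$ is finite, and $x\notin\delta_j$ for all $j\le\kappa(E)$. So $h(x)>\kappa(E)$. By $\mathcal W[\kappa]$, some instance of $E$ has height at most $\kappa(E)$. ∎

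**Proof of Proposition 6.** Let $\alpha$ be the GCI $\{a\}\sqsubseteq D$ or $C\sqcap\delta_k\sqsubseteq D$, as appropriate. It is safe.

$(\Leftarrow)$ Let $R$ be a model as described. By Lemma 2, we may assume its heights are at most $n$. We claim that $\kappa(E)\le h_R(E)$ for all antecedents $E$ throughout the run.

This holds initially. While it holds, the expansion of $R$ in Lemma 5(1) satisfies $\mathcal T[\kappa,\beta]$. When $\kappa(E)$ is about to be increased, Proposition 1(1) gives $\mathcal T[\kappa,\beta]\models E\sqcap\delta_{\kappa(E)}\sqsubseteq\bot$. Hence $h_R(E)>\kappa(E)$. If $\kappa(E)=n$, this means $h_R(E)=\infty$. So the claim is preserved.

At the end of the run, the expansion of $R$ satisfies $\mathcal S$ and violates $\alpha$.

$(\Rightarrow)$ Suppose $\mathcal S\not\models\alpha$, and let $\kappa$ be the final map. Then $\mathcal S$ is satisfiable. The TBox $N(\mathcal S)$ has the following models:

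- one that violates $N(\alpha)$, by Proposition 1(1);
- for each individual $b$, one in which $N_b$ is nonempty, by Proposition 1(2);
- for each $E$ with $\kappa(E)<\infty$, one in which $N(E)\sqcap\delta_{\kappa(E)}$ is nonempty, because the loop has ended.

Take their disjoint union, and interpret $w$ as the total relation. Disjoint unions preserve membership in $\mathcal{EL}_\bot$ concepts, and $w$ occurs in neither $\mathcal S$ nor $\alpha$. We thus obtain a model of $N(\mathcal S\cup\mathcal W[\kappa])$ that violates $N(\alpha)$ and in which every $N_b$ is nonempty.

All antecedents are safe, so $\mathcal S\cup\mathcal W[\kappa]$ is nominal safe. By Proposition 1(2), it has a model violating $\alpha$. Lemma 5(2) turns this into the required model of $\mathcal K$. ∎

**Proof of Proposition 7.** The axioms $\{b\}\rightsquigarrow F$ and $\{b\}\sqsubseteq F$ have the same models. So step 1 preserves the models of $\mathcal K$ and leaves only safe antecedents.

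By Proposition 6 with $D=\bot$, the condition in step 2(b) holds iff $\ell_{\mathcal K}(C)\le k$. If it never holds, then $\ell_{\mathcal K}(C)=\infty$ by Lemma 2, and the answer true is correct. Otherwise, it first holds at $k=\ell_{\mathcal K}(C)$. By Proposition 6, the procedure then returns false iff $\ell_{\mathcal K}(C\sqcap\neg D)\le k$. This is correct by (1).

A call of $\mathtt{Lift}$ makes at most $n(n+1)$ increases, with at most $n$ tests before each increase and at most $n$ before stopping. Step 2(b) takes $m+O(1)$ tests. There are at most $n+1$ rounds, and all TBoxes have polynomial size. ∎

**Proof of Corollary 8.** The calls $\mathtt{Lift}(\mathcal K,\emptyset)$ and $\mathtt{Lift}(N(\mathcal K),\emptyset)$ make the same tests, so they return $\mathcal S$ and $N(\mathcal S)$ respectively. As $\mathcal K$ has a model, $\mathcal S$ is satisfiable by Proposition 6. By Proposition 1(2), the tests in step 2(b) have the same answers for $\mathcal K$ and for $N(\mathcal K)$. For the nominal-free ontology $N(\mathcal K)$, prototypical entailment is RC. ∎

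**Proof of Proposition 9.** *Membership.* Apply step 1 of $\mathtt{Prototypical}$. Call a budget defined on all individuals of $\mathcal K$ *feasible* if some model respects it. By Lemma 2, the minimal profiles are exactly the minimal feasible budgets. A model respecting such a budget has it as its profile.

Feasibility is upward closed, so minimality can be checked by lowering one entry at a time. To refute that $a$ presumably belongs to $D$, guess $\beta$. Then use Proposition 6(1) to check that $\beta$ is minimal feasible and that some model respecting it has $a$ outside $D$.

*Hardness.* Let $\varphi$ be a CNF without empty clauses. Take an individual $c$ and, for each literal $l$, an individual $a_l$ and a role $r_l$. The axioms are $\top\rightsquigarrow V$ and

$$\begin{array}{ll}
\{c\}\sqsubseteq\exists r_l.\{a_l\} & \text{for each literal } l,\\
\exists r_x.V\sqcap\exists r_{\neg x}.V\sqsubseteq\bot & \text{for each variable } x,\\
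\exists r_{\bar l_1}.V\sqcap\dots\sqcap\exists r_{\bar l_j}.V\sqsubseteq G & \text{for each clause } l_1\vee\dots\vee l_j.
\end{array}$$

Objects of height 0 are in $V$, so $a_x$ and $a_{\neg x}$ cannot both have height 0.

Each truth assignment gives a model as follows. Put $c$ and the $a_l$ for true $l$ in $V$, at height 0. Put the other $a_l$ outside $V$, at height 1. Let $r_l=\{(c,a_l)\}$, and let $G=\{c\}$ if the assignment falsifies $\varphi$ and $G=\emptyset$ otherwise.

The profiles of these models are pairwise incomparable, and every profile is pointwise at least one of them. So they are exactly the minimal profiles. In any model with the profile of a falsifying assignment, $c$ is in $G$. Hence $c$ presumably belongs to $G$ iff $\varphi$ is unsatisfiable. ∎

## C Proofs for Section 5

**Proof of Lemma 10.** (1) Every vertex reaches $\tau$, so $a$ belongs to every $P_v$. Hence all labels are finite and $g(\tau)\le h_R(a)$. The axioms $P_v\sqsubseteq P_u$ make $g$ a labelling. The first two axioms give $O^R=\{o^R\}$ and make $o$ an $r$-successor of every object.

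Suppose $e=(u,v)$ is tied. A lowest instance of $P_v$ is then a lowest instance of $P_u$, so it lies in $Q_u$. It therefore has a successor in $O\sqcap F_e$, which gives $o\in F_e$.

The axioms for the rules now give $o\in F_f$ for every raised $f$. So $\bot$ is not raised, and every object belongs to $\exists r.F_f$ for raised $f$.

(2) Take as the domain the vertices together with a new object $o$. Give $v$ height $g(v)$ and $o$ height 0. Interpret $a$ as $\tau$, $O$ as $\{o\}$, and $r$ as the total relation. Let $F_f$ be $\{o\}$ if $f$ is raised, and empty otherwise. Let

$$P_u=\{x\mid x\text{ is reachable from }u\},\qquad Q_u=\{x\in P_u\mid g(x)=g(u)\},$$

where each vertex is reachable from itself.

The lowest instances of $P_u$ are exactly those of $Q_u$, so the defeasible inclusions hold. For an edge $e=(u,v)$, clearly $P_v\subseteq P_u$. If $x\in P_v\cap Q_u$, then $g(u)\le g(v)\le g(x)=g(u)$. So $e$ is tied, and $o\in O\cap F_e$.

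The axioms for the rules hold because their left sides are contained in $\{o\}$, the raised flags are closed under the rules, and $\bot$ is not raised. The remaining axioms are immediate. ∎

**Proof of Lemma 11.** Call the difference between the labels of a block's sink and source its *span*. We use induction on $d$. For $d=0$, the cost is 1, and the alarm is raised iff the span is 0. Now consider $B_{d+1}(\varphi)$.

*Suppose $\varphi$ is satisfiable.* If the span is 0, every copy has span 0 and raises its alarm. The rule of any clause then raises $f$.

If the span is positive, fix a satisfying assignment. Label $m_i$ with $t'$ if $x_i$ is true, and with $t$ otherwise. Each copy whose alarm is named by a false literal has span $t'-t\ge1$. By induction, it can be labelled without raising that alarm. Label the other copies constantly. Every clause has a true literal $l$, and $[\bar l]$ is not raised. So $f$ is not raised.

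*Suppose $\varphi$ is unsatisfiable.* If the span is less than $2^{d+1}$, then for each $i$ one of the two copies has span less than $2^d$. By induction, $[x_i]$ or $[\neg x_i]$ is raised. Choosing one such literal for each $i$ gives an assignment. It falsifies some clause, and the rule of that clause raises $f$.

If the span is at least $2^{d+1}$, label every $m_i$ with $t+2^d$. By induction, all copies can be labelled without raising their alarms. No clause is empty, so $f$ is not raised. ∎

**Proof of Proposition 12.** *Membership.* By Lemma 2, we may assume $k\le n$. Lemmas 2 and 5 give, for arbitrary concepts $C$ and $D$,

$$\ell_{\mathcal K}(C\sqcap\neg D)\le k\quad\text{iff}\quad \mathcal T[\kappa,\emptyset]\cup\mathcal W[\kappa]\not\models C\sqcap\delta_k\sqsubseteq D\ \text{ for some }\kappa. \tag{2}$$

The right side is in NP, because classical subsumption is polynomial. Take $D=\bot$.

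*Hardness.* Let $\Sigma$ be $B_d(\varphi)$ with the extra rule $f\to\bot$, where $f$ is its alarm. For fixed $d$, it has polynomial size. By Lemmas 10 and 11, $\ell_{\mathcal K_\Sigma}(\{a\})=c_d(\varphi)$. ∎

**Proof of Proposition 13.** *Membership.* Ask the NP questions (2) in parallel for all $k\le n$, both for $D$ and for $\bot$. The answers determine $\ell_{\mathcal K}(C\sqcap\neg D)$ and $\ell_{\mathcal K}(C)$. Then apply (1).

*Hardness.* By Wagner's theorem [16, 17], the following promise problem is $\Theta_2^p$-hard. The input is a list of CNFs $\varphi_1,\dots,\varphi_{2q}$, whose satisfiable members form an initial segment of length $s$. The question is whether $s$ is odd. We may assume that each formula has a clause and has no empty clause.

Build two chains of blocks, starting at a common vertex. Within each chain, identify the sink of each block with the source of the next.

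- Chain 1 has one single-edge block $B_0$, and two copies of $B_1(\varphi_i)$ for each odd $i$.
- Chain 2 has two copies of $B_1(\varphi_i)$ for each even $i$.

Let $z_1$ and $z_2$ be the ends of the chains. Add a vertex $\tau$ with edges $e_1=(z_1,\tau)$ and $e_2=(z_2,\tau)$. For the alarm $f$ of each block in the chains, add the rule $f\to\bot$. Call the resulting system $\Sigma$.

Put $G_i=\exists r.F_{e_i}$ for $i=1,2$, and let $\mathcal K$ be $\mathcal K_\Sigma$ with the extra axiom $G_1\sqcap G_2\sqsubseteq\bot$. The total costs of the chains are

$$L_1=1+2\,(2q-\lceil s/2\rceil),\qquad L_2=2\,(2q-\lfloor s/2\rfloor).$$

Thus $L_1=L_2+1$ if $s$ is even, and $L_2=L_1+1$ if $s$ is odd. Let $j$ be the index of the more costly chain, and put $L=L_j$.

By Lemma 11, every admissible labelling has $g(z_j)\ge L$. By Lemma 10(1), every model of $\mathcal K$ therefore has $h_R(a)\ge L$.

Conversely, label the common start with 0, give each block a span equal to its cost without raising its alarm, and label $\tau$ with $L$. This labelling is admissible. It does not tie $e_{3-j}$, and no rule derives that flag. In the model given by Lemma 10(2), $F_{e_{3-j}}$ is empty, so the extra axiom holds. Hence $\mathcal K$ is rank satisfiable and $\ell_{\mathcal K}(\{a\})=L$.

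In any model with $h_R(a)=L$, the labelling of Lemma 10(1) satisfies

$$L\le g(z_j)\le g(\tau)\le h_R(a)=L .$$

So $e_j$ is tied and $a\in G_j$. This proves $\mathcal K\models_p\{a\}\rightsquigarrow G_j$.

Every consistent strengthening, including $\models_p$ itself, therefore derives $\{a\}\rightsquigarrow G_j$ and does not derive $\{a\}\rightsquigarrow G_{3-j}$. In particular, it derives $\{a\}\rightsquigarrow G_2$ iff $s$ is odd. ∎

**Proof of Corollary 14.** Lemmas 2 and 5 are unaffected by range restrictions, and classical subsumption remains polynomial [3]. So the upper bounds hold as before.

For the lower bounds, delete from $\mathcal K_\Sigma$ all axioms that mention $O$. Add $\top\sqsubseteq\exists r.\{o\}$ and, for each edge $e=(u,v)$, a fresh role $r_e$ with

$$P_v\sqcap Q_u\sqsubseteq\exists r_e.\{o\},\qquad \operatorname{ran}(r_e)\sqsubseteq F_e .$$

The resulting ontology is nominal safe. Lemma 10(1) still holds, since a tied edge $e$ again forces $o\in F_e$. For Lemma 10(2), interpret $r_e$ as $\Delta\times\{o\}$ if $e$ is raised, and as empty otherwise. The rest of both reductions is unchanged. ∎
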